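# Capacity Laws for Neural Filters of Bounded-Drift Systems in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The worst-case cost of synthesizing a nonlinear filter is determined to exponential order in the signal dimension $n$. The signal has an arbitrary Borel drift of power at most $\rho$ per coordinate and is driven by standard Gaussian noise. A bounded function of it is estimated from measurements in Gaussian noise. Let $C=\frac12\log(1+\rho)$, the Shannon capacity of the process noise.**

**For a fixed number of sensors of polynomial growth, a recurrent tanh network with $e^{nC+o(n)}$ neurons and $e^{2nC+o(n)}$ connections approximates the minimum variance filter uniformly over infinite time. Neither exponent can be lowered by any architecture whose weights are at most $\exp(e^{o(n)})$ in magnitude. Among such networks, full interconnection is therefore optimal in both counts, while a ring needs at least $e^{2nC-o(n)}$ neurons.**

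**For horizons between a constant multiple of $n$ and $e^{o(n)}$, the least number of training realizations is $e^{2nC+o(n)}$. If the number of sensors is proportional to $n$ and their power is bounded, their total capacity is added to this last exponent.**

## I. Introduction

Consider the estimation of a function $\psi(x(t))$ of an $n$-dimensional signal from $m$-dimensional measurements $y^t=\{y(1),\dots,y(t)\}$, where

$$x(t+1)=f(x(t))+w(t),\tag{1.1}$$

$$y(t)=h(x(t))+v(t).\tag{1.2}$$

Here $w$ and $v$ are independent standard white Gaussian sequences, and $x(0)$ is independent of them with an arbitrary law $\pi_0$. Scalar noise gains can be absorbed by rescaling.

Lo [11] proposed synthesizing a filter by training a recurrent multilayer perceptron (RMLP) on realizations of the signal and the measurements. For a finite horizon and measurements with compact range, he proved that RMLP's approximate the minimum variance filter. His proof gives no bound on the size of the network, and the network grows with the horizon. Having found in scalar examples that a ring of neurons did almost as well as a fully interconnected layer, he asked which architectures need the fewest neurons and connections.

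We answer this question in the worst case over a large class of systems, to exponential order in $n$. The only assumption on the Borel function $f$ is

$$|f(x)|^2\le\rho n\quad\text{for all }x.\tag{1.3}$$

Each step of (1.1) is then a transmission over $n$ Gaussian channels of capacity

$$C=\tfrac12\log(1+\rho).$$

For bounded $\psi$ and a fixed number of sensors, this capacity sets the cost of filtering. Up to factors $e^{o(n)}$, and under the restrictions on sensors, weights and horizon given in Section II, one needs $(1+\rho)^{n/2}$ neurons, $(1+\rho)^n$ connections and $(1+\rho)^n$ training realizations. For instance, take $n$ arbitrarily coupled coordinates with the drift amplitude and noise level of Example 1 in [11], observed by one cubic sensor. Then $\rho=4$, and $5^{n/2+o(n)}$ neurons suffice for all time.

The difficult half is the upper bound on the neurons. No smoothness is available, and the filter may take exponentially long to forget an error. A space of dimension about $e^{nC}$ captures one step of the dynamics only roughly. We show that over a block of steps the rough errors multiply, whereas the dimension grows only by a polynomial factor. A block of bounded length thus reaches any prescribed exponential accuracy without changing the exponent of the dimension.

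Later work has extended [11] in other directions. Chen, Tao, Xu and Yau [4] proved universal approximation with stochastic inputs and applied it to filtering. Bishop and Bonilla [1] obtained time-uniform approximation for filters with a stable finite-dimensional recursion. Quantization filters [12] have error bounds under Lipschitz assumptions. Metric-entropy-optimal recurrent networks are known for classes of systems with a prescribed decay of memory, as the error tends to zero [9], [13]. We know of no earlier matching bounds in the signal dimension.

Several ideas are borrowed. Braverman, Schneider and Rojas [2] proposed measuring the memory of a noisy dynamical system by the capacity of one step. Truncation of the information density is standard in channel resolvability [7], and the multiplicativity of approximation numbers is classical [14]. Signed linear representations of filters appear in [10]. Our stability estimate is that of Del Moral and Guionnet [5]. Counting bounds for networks that simulate automata appear in [8], and the random grid of Section V is a stochastic mesh [3].

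## II. Recurrent MLP's and the Cost of Synthesis

An RMLP with $N$ hidden neurons has activations $\beta(t)\in\mathbb R^N$ and output $\alpha(t)$ given by

$$\beta(t)=\tanh\big(\theta^0+\theta^1y(t)+\theta^r\beta(t-1)\big),\qquad\beta(0)=0,\tag{2.1}$$

$$\alpha(t)=\theta^2+\theta^3\cdot\beta(t).\tag{2.2}$$

All entries of $\theta$ are called weights, and the nonzero ones are called connections. In a ring, each neuron receives feedback only from its two neighbors. The error of a filter is

$$\operatorname{err}(t)=E\big[(\alpha(t)-E[\psi(x(t))\mid y^t])^2\big].$$

Its *average error* over a horizon $T$ is $T^{-1}\sum_{t=1}^T\operatorname{err}(t)$.

A *system* consists of $\pi_0$ and Borel functions $f,h,\psi$, with (1.3) and $|\psi|\le1$. We fix $\rho>0$ and consider two classes.

- *Few sensors:* $m$ and $H>0$ are fixed, and $|h(x)|\le H(1+|x|)^H$.
- *Many sensors:* $\kappa,\rho'>0$ are fixed, $m=\lceil\kappa n\rceil$, and $|h(x)|^2\le\rho'm$. We put $C'=\frac12\log(1+\rho')$.

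A sequence of horizons $T=T_n$ is *moderate* if $c_0n\le T_n\le e^{o(n)}$. The constant $c_0$ depends only on the class and is specified in Section V.

**Theorem 1:** *Consider the class with few sensors, and let $0<\delta<C$.*

1) *For all large $n$, every system has an RMLP with at most $e^{n(C+\delta)}$ neurons and weights of magnitude at most $e^{3n^2}$ such that*
$$\sup_{t\ge1}\operatorname{err}(t)\le1/n.$$

2) *Let $0<\epsilon<1/2$, let $T$ be moderate, and let $1\le B_n\le\exp(e^{o(n)})$. For all large $n$ there is a system for which every RMLP with weights bounded by $B_n$ and average error at most $\epsilon$ has at least $e^{n(2C-\delta)}$ connections and at least $e^{n(C-\delta)}$ neurons.*

An RMLP has at most $(N+m+2)^2$ weights, so the network in part 1) attains both exponents. A ring has at most $(m+4)N+1$ weights. Under the conditions of part 2), it needs $e^{2nC-o(n)}$ neurons.

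A *training procedure* receives $S$ independent realizations of $(y(t),\psi(x(t)))_{t\le T}$ and returns a causal filter of any kind. Let $S^*(n)$ be the least $S$ for which some procedure has expected average error at most $\epsilon$ for every system in the class.

**Theorem 2:** *Let $0<\epsilon<1/2$ and let $T$ be moderate.*

1) *With few sensors, $\log S^*(n)=2nC+o(n)$. The exponent is attained by globally minimizing the empirical squared error over RMLP's of the size and weight range in Theorem 1, part 1), with outputs clipped to $[-1,1]$.*

2) *With many sensors, $\log S^*(n)=2nC+mC'+o(n)$.*

*Both lower bounds hold even if the training data include the whole signal.*

In the proofs, $n$ is large. Constants in $O(\cdot)$ and $n^{O(1)}$ may depend on the class and on $\delta$, but not on the system or on $t$. For a finite signed measure $\mu$, we write $\mu(1)$ for its total mass and $\|\mu\|=|\mu|(1)$.

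## III. Compressing the Conditional Distribution

Let $Q=N(0,(1+\rho)I)$, and let $k(x,\cdot)$ be the density of $N(f(x),I)$ with respect to $Q$. For $x'=f(x)+w$,

$$\log k(x,x')=nC+\frac{|f(x)|^2+2f(x)\cdot w-\rho|w|^2}{2(1+\rho)}.$$

Fix $\delta>0$, and put $K=e^{n(C+\delta)}$ and $k^\circ=k\,1\{k\le K\}$. By (1.3) and the Gaussian and chi-square tail bounds, there is $c>0$ such that, for every $x$,

$$\int(k-k^\circ)(x,x')\,Q(dx')\le e^{-cn},\qquad\int k^\circ(x,x')^2\,Q(dx')\le K.\tag{3.1}$$

Until Section V we consider few sensors. Define

$$R=a\sqrt n,\qquad\Lambda=e^{n(2a\sqrt\rho+\rho)},\qquad\zeta=\Lambda^{-5}e^{-2n}.\tag{3.2}$$

Since $\log(1/\zeta)/n$ is linear in $a$, we can fix $a>1+\sqrt\rho$ so large that

$$\Pr(|x(t)|>R)\le e^{-n(a-1-\sqrt\rho)^2/2}\le\zeta,\qquad t\ge1.$$

Put $H_n=H(1+R)^H$ and $Y=H_n+n$. Then $\Pr(|y(t)|_\infty>Y)\le2\zeta$. We use the likelihood

$$g_y(x)=1\{|x|\le R\}\,e^{-|y-h(x)|^2/2}.$$

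**Lemma 1:** *There are an index set $J$ of size $n^{O(1)}$, Borel functions $|c_\iota|\le1$, and functions $\phi_\iota(y)=\prod_{i=1}^m\tanh(y_i-u_{\iota i})$ such that*

$$\tilde g_y(x)=\sum_{\iota\in J}\phi_\iota(y)c_\iota(x)$$

*satisfies $|g_y(x)-\tilde g_y(x)|\le e^{-n^2}$ for all $x$ and $y$.*

*Proof:* Let

$$\chi(u)=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{-(u-\mathrm is)^2/2}\,ds.$$

This function is real on the real line. Its Fourier transform is $\sqrt{2\pi}\,e^{-\xi^2/2}\sinh(\pi\xi/2)/(\pi\xi)$, and that of $\operatorname{sech}^2$ is $\pi\xi/\sinh(\pi\xi/2)$. Convolving the two functions and integrating by parts gives, for real $y$ and $h$,

$$e^{-(y-h)^2/2}=\int\chi'(u-h)\tanh(y-u)\,du.$$

In the strip $|\operatorname{Im}u|\le1$, $\tanh$ is bounded and $|\chi'(u)|=O(e^{-(\operatorname{Re}u)^2/3})$. For an integrand that is analytic in this strip, decays uniformly, and has bounded $L^1$ norms on horizontal lines, the trapezoidal rule with step $s$ has error $O(e^{-2\pi/s})$ [15, Theorem 5.1].

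Take $s=n^{-2}$. If $|h|\le H_n$, the nodes outside $[-H_n-2n,H_n+2n]$ contribute $O(e^{-4n^2/3})$, and we discard them. Multiply the expansions of the $m$ coordinates and the indicator $1\{|x|\le R\}$. ∎

Let $\pi_t$ be the conditional law of $x(t)$ given $y^t$, with $\pi_t=\pi_0$ for $t\le0$. Let $P\mu=\int N(f(x),I)\,\mu(dx)$. Define

$$L_t\mu=\begin{cases}g_{y(t)}\,P\mu,&t\ge1,\\ \mu(1)\,\pi_0,&t\le0.\end{cases}$$

For a block of length $i\ge1$, put

$$M_{t,i}\,\mu=L_t\cdots L_{t-i+1}\mu+\zeta\mu(1)\pi_0,\qquad\Phi_{t,i}(\mu)=\frac{M_{t,i}\mu}{(M_{t,i}\mu)(1)}.\tag{3.3}$$

The term containing $\zeta$ keeps the denominator away from zero whatever the measurements are. If $t<i$, the map $\Phi_{t,i}$ does not depend on its argument.

For $|x'|\le R$ we have $k(x,x')\le\Lambda k(\bar x,x')$ for all $x,\bar x$. Hence every $M=M_{t,i}$ satisfies, on point masses,

$$M\delta_x\le\Lambda\,M\delta_{\bar x},\qquad\zeta\le(M\delta_x)(1)\le2.\tag{3.4}$$

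**Lemma 2:**

1) *If $\mu$ is a probability and $\|\Delta\|\le1/(2\Lambda)$, then*
$$\tfrac12M\mu\le M(\mu+\Delta)\le\tfrac32M\mu,\qquad\|\Phi(\mu+\Delta)-\Phi(\mu)\|\le2\Lambda\|\Delta\|.$$

2) *A composition of $j$ maps of the form (3.3) is Lipschitz on probabilities with constant $2\Lambda(1-\Lambda^{-2})^j$.*

3) *For fixed $i$ and all $t\ge0$, $E\|\pi_t-\Phi_{t,i}(\pi_{t-i})\|\le n^{O(1)}\zeta$.*

*Proof:* Nonzero nonnegative measures $U,V$ satisfy

$$\big\|U/U(1)-V/V(1)\big\|\le2\|U-V\|/U(1).\tag{3.5}$$

By (3.4), $|M\Delta|\le\Lambda\|\Delta\|\,M\mu$. Together with (3.5), this proves 1).

For 2), call the operators $M_1,\dots,M_j$ in order of application. Put $G_l(x)=(M_j\cdots M_{l+1}\delta_x)(1)$, with $G_j=1$. The composition first reweights its argument by $G_0$ and normalizes. This operation is $2\Lambda$-Lipschitz, because $\sup G_0\le\Lambda\inf G_0$. The composition then applies the Markov kernels

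$$(M_l\delta_x)(dx')\,G_l(x')/G_{l-1}(x),\qquad l=1,\dots,j.$$

By (3.4), each row of such a kernel dominates $\Lambda^{-2}$ times any other row. Each kernel therefore contracts by $1-\Lambda^{-2}$.

For 3), the case $t=0$ is immediate. Otherwise let $V=L_t\cdots L_{t-i+1}\pi_{t-i}$, and let $U$ be the same measure computed without the indicators in $g$. Bayes' rule gives $U=Z\pi_t$, where $Z$ is a constant at least $1$ times the conditional density of the measurements in the block, given the earlier ones.

The ratio $\|U-V\|/Z$ is the conditional probability that the signal leaves the ball during the block, so its mean is at most $i\zeta$. Integrating against the conditional density, and separating the event that a measurement leaves $[-Y,Y]^m$, we also get

$$E\min(1,\zeta/Z)\le\zeta(2Y)^{mi}+2i\zeta.$$

Now apply (3.5) to $U$ and $V+\zeta\pi_0$, noting that two probabilities are at distance at most $2$. ∎

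The next lemma is the main step. The exponent of the dimension in it does not depend on the accuracy exponent $A$.

**Lemma 3:** *For every $A>0$ there is an integer $b\ge3$, independent of $n$, with the following property. For all large $n$, each system has a linear space $\mathcal V$ of signed measures such that $\pi_0\in\mathcal V$, $\dim\mathcal V\le e^{n(C+4\delta)}$, and*

$$\operatorname{dist}(M_{t,b}\,\mu,\mathcal V)\le e^{-An}\|\mu\|\tag{3.6}$$

*for every signed measure $\mu$, every $t$, and all values of the measurements.*

*Proof:* Identify $u\in L^2(Q)$ with the measure $uQ$, so that $\|u\|\le\|u\|_2$. Let $P^\circ\mu$ have density $\int k^\circ(x,\cdot)\mu(dx)$. By (3.1),

$$\|(P-P^\circ)\mu\|\le e^{-cn}\|\mu\|,\qquad\|P^\circ\mu\|_2\le\sqrt K\,\|\mu\|.\tag{3.7}$$

Also by (3.1), the squared Hilbert–Schmidt norm of $P^\circ$ on $L^2(Q)$ is at most $K$. With $r=\lceil Ke^{2\delta n}\rceil$, its $(r+1)$st singular value is therefore at most $e^{-\delta n}$. So there is a space $\mathcal U$ of dimension at most $r$ with

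$$\operatorname{dist}_{L^2}(P^\circ u,\mathcal U)\le e^{-\delta n}\|u\|_2,\qquad u\in L^2(Q).\tag{3.8}$$

Consider the operators $P$, $P^\circ$ and multiplication by $c_\iota$, $\iota\in J$. Let $\mathcal V_i$ be the span of the images of $\mathcal U$ and $\pi_0$ under all products of at most $i$ of them. Then

$$\dim\mathcal V_i\le(r+1)(|J|+3)^i.$$

For every $y$, the operators $\tilde L=\tilde g_yP$ and $\tilde L^\circ=\tilde g_yP^\circ$ have norm at most $2$ and map $\mathcal V_i$ into $\mathcal V_{i+2}$.

Apply $b_0$ operators of the form $\tilde L^\circ$ to $\mu$. The first produces a function of $L^2$ norm at most $2\sqrt K\|\mu\|$, which we take as the initial remainder. At each later step, (3.8) splits the image of the remainder into an element of $\mathcal V_1$ and a new remainder, whose $L^2$ norm is at most $2e^{-\delta n}$ times the old one. The result is thus within

$$2^{b_0}\sqrt K\,e^{-\delta n(b_0-1)}\|\mu\|$$

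of $\mathcal V_{2b_0}$. Fix $b_0\ge3$ with $\delta(b_0-2)\ge(C+\delta)/2$. By (3.7), restoring $P$ in place of $P^\circ$ changes the product by at most $b_02^{b_0}e^{-cn}\|\mu\|$. With $c_1=\frac12\min(c,\delta)$, we obtain

$$\operatorname{dist}(\tilde L_{b_0}\cdots\tilde L_1\mu,\ \mathcal V_{2b_0})\le e^{-c_1n}\|\mu\|.\tag{3.9}$$

Both sides of (3.9) use the variation norm, so (3.9) can be applied to its own remainder. After $j$ applications, a product of $b=jb_0$ operators $\tilde L$ sends $\mu$ to within $e^{-jc_1n}\|\mu\|$ of $\mathcal V_{2b}$. Choose $j$ with $jc_1>A$, and set $\mathcal V=\mathcal V_{2b}$. Its dimension is at most $e^{n(C+3\delta)}n^{O(1)}$.

Replacing $\tilde g$ by $g$ costs $O(e^{-n^2})\|\mu\|$, which proves (3.6) for $t\ge b$. For $t<b$, the product in (3.3) is $\mu(1)$ times a shorter product applied to $\pi_0$. It lies within $O(e^{-n^2})\|\mu\|$ of $\mathcal V$ by construction. ∎

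## IV. Approximating the Minimum Variance Filter for All Time

We now prove part 1) of Theorem 1, with $5\delta$ in place of $\delta$.

Apply Lemma 3 with $A=C+4\delta+1+2n^{-1}\log(1/\zeta)$, which does not depend on $n$. Let $d=\dim\mathcal V$. By Auerbach's lemma, $\mathcal V$ has a basis of unit vectors whose coordinate functionals have norm one. Extending these functionals by the Hahn–Banach theorem gives a projection $\Pi$ onto $\mathcal V$ of norm at most $d$. Hence

$$\|\Pi M_{t,b}\,\mu-M_{t,b}\,\mu\|\le(1+d)e^{-An}\|\mu\|\le2e^{-n}\zeta^2\|\mu\|.\tag{4.1}$$

The network will carry the $d$ coordinates of a measure $\nu_t\in\mathcal V$, obtained by approximately normalizing $\Pi M_{t,b}\,\nu_{t-b}$.

### A. Elementary Operations

Call a quantity *available at time $t$* if it is a fixed affine function of $\beta(t)$. In a fully interconnected layer, linear combinations of available quantities cost no neurons and no time. With $\eta=e^{-n^2}$, each of the following operations takes one time step.

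*Copying and multiplying:* We have

$$\frac{\tanh\eta s}{\eta}=s+O(\eta^2|s|^3),$$

$$\frac{\tanh(1+\eta s)+\tanh(1-\eta s)-2\tanh1}{\eta^2\tanh''(1)}=s^2+O(\eta^2s^4).$$

Products are differences of squares. Thus $O(1)$ neurons copy or multiply quantities of size $e^{O(n)}$ with error at most $e^{-n^2}$.

*Taking a reciprocal:* Start from

$$\frac1s=\frac1{\log2}\int_0^\infty(1-\tanh us)\,du.$$

Take the left Riemann sum on a geometric grid of ratio $1+1/n$ running from $1/n$ to about $n/\zeta$. Since the integrand decreases, the sum is $(1+O(1/n))/s$ for all $s\in[\zeta/4,4]$. It uses $O(n^2)$ neurons.

*Recognizing the first time steps:* Let $\beta_1(t)=\tanh1$ for $t\ge1$, and let $\beta_j(t)=\tanh\beta_{j-1}(t-1)$. Then $\beta_j(t)$ is a positive constant times $1\{t\ge j\}$. So any fixed number of these indicators is available exactly.

### B. The Recursion

By Lemma 1, up to an operator error $e^{-n^2}$, each $L_\tau$ is a linear combination of $|J|+1$ fixed operators of norm at most one. The coefficients are $\phi_\iota(y(\tau))1\{\tau\ge1\}$ and $1\{\tau\le0\}$. Expanding (3.3), we write $\Pi M_{t,b}$ on $\mathcal V$, up to an error $e^{-n^2+O(n)}$, as a combination of $n^{O(1)}$ fixed $d\times d$ matrices with entries in $[-1,1]$.

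Each coefficient in this combination is a product of at most $mb$ factors, which are indicators or activations $\tanh(y_i(\tau)-u)$ with $t-b<\tau\le t$. All coefficients can therefore be made available at time $t+mb$. Three further steps produce $\nu_t$:

1) Multiply each coefficient by each coordinate of $\nu_{t-b}$. This makes the coordinates and the mass of $\Pi M_{t,b}\nu_{t-b}$ available.
2) Take the reciprocal of the mass, and copy the coordinates.
3) Multiply the coordinates by the reciprocal.

We define $\nu_t$ by the coordinates actually computed. It is available at time $t+mb+3$. Since $b\ge3$, the input $\nu_{t-b}$ is ready in time, and it is held by copying until it is needed. The stages form a pipeline that accepts a new block at every time step. They use $d\,n^{O(1)}$ neurons.

To start the pipeline, imagine it begun at a negative time from $\nu_\tau=\pi_0$, with the input-driven neurons held at zero and the indicators supplied. This determines a nonrandom vector $\beta^*$ of activations at time $0$. To conform to $\beta(0)=0$, add $\theta^r\beta^*1\{t=1\}$ to the weighted sums in (2.1), using the first indicator neuron.

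We claim that, for all $t$ and all measurement values,

$$\nu_t=s_t(\mu_t+\Delta_t),\qquad\tfrac34\le s_t\le\tfrac54,\qquad\|\Delta_t\|\le\zeta,\tag{4.2}$$

where $\mu_t$ is a probability. This holds at the start. Suppose it holds at $t-b$. By Lemma 2, part 1), and (3.4), the measure $M_{t,b}\nu_{t-b}$ is nonnegative, with mass $Z\in[3\zeta/8,15/4]$. Put $\mu_t=\Phi_{t,b}(\nu_{t-b})$. The same lemma gives

$$\|\mu_t-\Phi_{t,b}(\mu_{t-b})\|\le2\Lambda\zeta.\tag{4.3}$$

One update has bounded depth and involves only quantities and linear maps of size $e^{O(n)}$. Its expansion, copying and multiplication errors thus total $e^{-n^2+O(n)}$. By (4.1), step 1) yields $Z\mu_t$ with error $O(e^{-n}\zeta^2)$. The computed mass therefore lies in $[\zeta/4,4]$, and step 2) yields $(1+O(1/n))/Z$. So (4.2) holds at $t$, with $s_t=1+O(1/n)$ and $\|\Delta_t\|=O(e^{-n}\zeta)$. This proves the claim. Note that $\mu_t=\pi_0$ for $t\le0$.

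Let $\bar\pi_t=\Phi_{t,b}(\bar\pi_{t-b})$ be the exact orbit. It is well defined because $\Phi_{t,b}$ is constant for $t<b$. Telescoping and Lemma 2, part 2), give

$$\|\mu_t-\bar\pi_t\|\le\sum_{0\le j\le t/b}2\Lambda(1-\Lambda^{-2})^j\,\big\|\mu_{t-jb}-\Phi_{t-jb,b}(\mu_{t-jb-b})\big\|.$$

The same inequality holds with $\pi$ in place of $\mu$. Using (4.3) and Lemma 2, part 3), we conclude that

$$\sup_tE\|\mu_t-\pi_t\|\le n^{O(1)}\Lambda^4\zeta.\tag{4.4}$$

### C. Output Without Delay

The recursion lags behind the measurements, whereas $\alpha(t)$ must use $y(t)$. We compute the answer in advance for a grid of possible values of the missing measurements.

Let $D=mb+7$ and $z(t)=(y(t-D+1),\dots,y(t))$, with $y(\tau)=0$ for $\tau\le0$. For $z\in\mathbb R^{mD}$, let $\Psi_t(z)$ be the integral of $\psi$ against $\Phi_{t,D}(\mu_{t-D})$ when $z$ is substituted for $z(t)$. By Lemma 2, (4.4) and (3.2),

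$$E\big|\Psi_t(z(t))-E[\psi(x(t))\mid y^t]\big|\le n^{O(1)}\Lambda^5\zeta\le e^{-n}.\tag{4.5}$$

For $|y|_\infty\le Y$ we have $|\nabla_yg_y|\le n^{O(1)}g_y$. On the cube $[-Y,Y]^{mD}$, the gradients of the numerator and denominator of $\Psi_t$ are therefore at most $n^{O(1)}$ times the denominator. Thus $\Psi_t$ is $n^{O(1)}$-Lipschitz there. Choose a regular grid $z^1,\dots,z^G$ with $G=n^{O(1)}$, whose multilinear tent functions $\xi_i$ satisfy

$$\Big|\Psi_t(z)-\sum_i\Psi_t(z^i)\xi_i(z)\Big|\le1/n$$

on the cube.

Now replace $\mu_{t-D}$ by $\nu_{t-D}$. By Lemma 2, part 1), this changes $\Psi_t(z^i)$ by at most $2\Lambda\zeta$, and the denominator lies in $[3\zeta/8,15/4]$. The numerator and denominator are linear forms in $\nu_{t-D}$ that depend on $t\ge1$ only through $\min(t,D)$. One step selects the right forms by means of the indicators, a second takes the reciprocal, and a third multiplies. Hence numbers

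$$\gamma_i=\Psi_t(z^i)+O(1/n)$$

are available at time $(t-D)+mb+6=t-1$.

Each $\xi_i$ is $n^{O(1)}$-Lipschitz in a fixed dimension. Extend it periodically from a larger cube. A Fejér mean then approximates it within $1/(nG)$, and its number of terms, frequencies and coefficients are $n^{O(1)}$. In each term use the identity

$$\cos(s+\varphi)=\frac{\sinh(\pi/2)}{\pi}\int\cos(u+\varphi)\operatorname{sech}^2(s-u)\,du,$$

and replace the integral by a truncated Riemann sum. This gives a function $\tilde\xi_i$ within $2/(nG)$ of $\xi_i$ on the cube. It is a combination of $n^{O(1)}$ functions $\operatorname{sech}^2(\omega\cdot z-u)$, with all parameters of size $n^{O(1)}$.

Finally, uniformly in real $s$,

$$\eta^{-1}\big[\tanh(s+\eta\gamma_i)-\tanh s\big]=\gamma_i\operatorname{sech}^2s+O(\eta).$$

Take $s=\omega\cdot z(t)-u$, reading $y(t)$ from the input and the earlier measurements from copies. A final set of $n^{O(1)}$ neurons thus realizes $\sum_i\gamma_i\tilde\xi_i(z(t))$ at time $t$.

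When $z(t)$ is in the cube, $\alpha(t)=\Psi_t(z(t))+O(1/n)$. The complementary event has probability at most $2D\zeta$. On it we still have $|\alpha(t)|\le n^{O(1)}$, however inaccurate the copied measurements are. With (4.5), this gives $\operatorname{err}(t)=O(n^{-2})$ uniformly in $t$.

The network has $d\,n^{O(1)}\le e^{n(C+5\delta)}$ neurons. Each weight combines the output coefficients of one operation with the input coefficients of the next, and so is at most $\eta^{-2}e^{O(n)}\le e^{3n^2}$. This proves part 1) of Theorem 1. ∎

## V. Training and Lower Bounds

Throughout this section $T$ is moderate. Clipping an output to $[-1,1]$ cannot increase its error, so all outputs are taken to be clipped.

### A. Systems That Hide a Table

We use the coding theorem for the Gaussian channel in the following form [6, Ch. 7]. At every fixed rate below $\frac12\log(1+\rho)$, there are codes of length $n$ whose words have squared norm at most $\rho n$ and whose maximal error probability in standard Gaussian noise is exponentially small in $n$.

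Fix a small $\delta>0$. Let $n_1=\lfloor n(C-\delta)/\log2\rfloor$. Let $n_2=0$ for few sensors and $n_2=\lfloor m(C'-\delta)/\log2\rfloor$ for many. We construct a system for each table

$$F:\{0,1\}^{n_1}\times\{0,1\}^{n_2}\times\{0,1\}^{n_1}\to\{-1,1\}.$$

Suppose that the first coordinate of $h$ takes the values $\pm H$ (or $\pm\sqrt{\rho'}$ for many sensors) and the others are zero. The sign of the first measurement then gives a binary symmetric channel of positive capacity. It can transmit $n_1$ bits with error $o(1)$ in $\ell$ steps, where $4\ell+4\le c_0n$ for a constant $c_0$ depending only on the class. This is the constant of Section II.

Consider a finite-state chain that acts as follows.

1) At time $0$ it holds a uniform string $\sigma_1$ of $n_1$ bits. It transmits $\sigma_1$ at times $1,\dots,\ell$.
2) At time $\ell+1$ it draws fresh uniform strings $\sigma_2$ and $\sigma_3$, of $n_2$ and $n_1$ bits. With many sensors, it transmits $\sigma_2$ in this one step by a Gaussian code of length $m$ and power $\rho'$. Its next state retains only the time, $\sigma_3$ and $F(\sigma_1,\sigma_2,\sigma_3)$.
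3) It transmits $\sigma_3$ during the next $\ell$ steps.
4) From time $t_0=2\ell+2\le T/2$ on, it retains only the value of $F$. The target $\psi$ equals this value from then on, and is zero before.

When nothing is transmitted, $h=0$. The chain has $O(n2^{n_1})\le e^{n(C-\delta/2)}$ states.

Assign to the states the words of a Gaussian code of power $\rho$. Define $f(x)$, $h(x)$ and $\psi(x)$ by decoding $x$ and performing one step of the chain, with $f(x)$ the word of the next state. To obtain fresh bits, subtract the decoded word from $x$, apply the standard normal distribution function to the first coordinate, and read the binary digits. Let $x(0)$ be the word of the initial state plus standard Gaussian noise.

This system belongs to the class. Couple it with the ideal chain that takes its fresh bits from the true noise. The two agree up to time $T$ except with probability $(T+1)e^{-\Omega(n)}=o(1)$. In the ideal chain, the joint law of the three strings and the measurements does not depend on $F$. For $t_0\le t\le T$, the strings can be recovered from $y^t$ with probability $1-o(1)$, so the minimum mean square error is $o(1)$.

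Now let $F$ be uniformly random. The functions $h$ and $\psi$ do not depend on $F$, and each evaluation of $f$ reads at most one entry. Generating $S$ training realizations, signals included, therefore reads at most $ST$ entries. Given everything used to generate them, the remaining entries are independent uniform signs.

If $ST=o(2^{2n_1+n_2})$, a fresh run of the ideal chain meets an unread entry with probability $1-o(1)$. Any trained filter then has mean square error at least $1-o(1)$ at every time $t_0\le t\le T$. Its expected average error is thus at least $\frac12-o(1)$ for some $F$. Since $\delta$ is arbitrary, this proves both lower bounds in Theorem 2.

### B. Least Squares

**Lemma 4:** *Let a family of filters with outputs in $[-1,1]$ be the union of at most $e^{W\lambda}$ subfamilies, where $\lambda\ge1$. Suppose that each is parametrized by a closed cube in $[-e^\lambda,e^\lambda]^W$ and satisfies*

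$$|\alpha_\theta(t)-\alpha_{\theta'}(t)|\le e^\lambda\Big(1+\max_{\tau\le T}|y(\tau)|\Big)|\theta-\theta'|_\infty,\qquad t\le T.\tag{5.1}$$

*Then the expected average error of the least squares fit to $S$ realizations exceeds the smallest average error in the family by at most*

$$O\big(\sqrt{W(\lambda+n)/S}\big)+o(1).$$

*Proof:* In both classes, $E\max_{\tau\le T}|y(\tau)|\le Tn^{O(1)}=e^{o(n)}$. Rounding the parameters to a grid of mesh $e^{-\lambda-n}$ therefore changes the true and empirical losses, uniformly over the family, by an amount with mean $o(1)$.

The rounded family has $\exp(O(W(\lambda+n)))$ members, and the loss of one realization lies in $[0,4]$. Hoeffding's inequality and the union bound give the stated excess for the loss $T^{-1}\sum_t(\alpha(t)-\psi(x(t)))^2$. The mean of this loss differs from the average error by a constant independent of the filter. ∎

Consider RMLP's with $N$ neurons and weights bounded by $B\ge1$. Changing $\theta$ to $\theta'$ changes the activations according to

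$$|\beta(t)-\beta'(t)|_\infty\le NB\,|\beta(t-1)-\beta'(t-1)|_\infty+(1+N+|y(t)|_1)\,|\theta-\theta'|_\infty.$$

So (5.1) holds with $\lambda=O(T\log(2mNB))$. This is $e^{o(n)}$ when $N\le e^{O(n)}$ and $B\le\exp(e^{o(n)})$.

*Proof of Theorem 2, part 1):* Apply Lemma 4 to the RMLP's of Theorem 1, part 1), for which $W=O(e^{2n(C+\delta)})$. With $S=\lceil e^{n(2C+3\delta)}\rceil$, the expected average error is $o(1)$. The lower bound was proved in Section V-A. ∎

*Proof of Theorem 1, part 2):* Suppose that, for infinitely many $n$, every system has an RMLP with average error at most $\epsilon$, weights bounded by $B_n$, and at most $W=\lfloor e^{n(2C-\delta)}\rfloor$ connections. After its unconnected neurons are deleted, such a network has at most $2W$ neurons. There are thus at most $e^{O(Wn)}$ patterns of connections.

Apply Lemma 4 to the family of all these networks, with $\lambda=e^{o(n)}$. Then $\lceil e^{n(2C-\delta/2)}\rceil$ realizations give expected average error at most $\epsilon+o(1)$ for every system. This contradicts Section V-A. The bound on the neurons follows because $N$ neurons have at most $(N+m+2)^2$ weights. ∎

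### C. Many Sensors

It remains to prove the upper bound in Theorem 2, part 2). Let $Q'=N(0,(1+\rho')I_m)$, and let $k'(x,\cdot)$ be the density of $N(h(x),I_m)$ with respect to $Q'$. Define

$$u_\psi(y^t)=\int\psi(x_t)\prod_{\tau=1}^tk(x_{\tau-1},x_\tau)\,k'(x_\tau,y(\tau))\ \pi_0(dx_0)\,Q(dx_1)\cdots Q(dx_t).$$

Then $u_1$ is the density of $y^t$ with respect to $Q'^{\otimes t}$, and the minimum variance filter is $u_\psi/u_1$.

Put $K'=e^{mC'+\delta n}$ and $q=\lceil K^2K'e^{\delta n}\rceil$. Replace each integrating measure by the empirical measure of $q$ independent draws from it, independently at different times. Call the result $\hat u_\psi$. Since $|\hat u_\psi|\le\hat u_1$,

$$\int\Big|\frac{\hat u_\psi}{\hat u_1}-\frac{u_\psi}{u_1}\Big|\,u_1\,dQ'^{\otimes t}\le\|\hat u_\psi-u_\psi\|_1+\|\hat u_1-u_1\|_1,\tag{5.2}$$

where the norms are in $L^1(Q'^{\otimes t})$.

To estimate the right side, set $k$ to zero where it exceeds $K$, and $k'$ to zero where it exceeds $K'$. By (3.1) and its counterpart for $k'$, this changes $u_\psi$ by at most $Te^{-\Omega(n)}$ in $L^1$. By unbiasedness, the same bound holds for the expected change in $\hat u_\psi$.

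With the truncated kernels, replace the measures one at a time, in order. Let $I(x)$ be the integrand at time $\tau$ after all other signal variables have been integrated out. Only the incoming transition, the measurement and the outgoing transition involve $x$. Therefore

$$\sup_x|I(x)|\le K^2K'\,Z_-Z_+.$$

Here $Z_-$ is the total empirical weight of the paths up to time $\tau-1$, and $Z_+$ is the total weight of the paths started from $Q$ at time $\tau+1$. An absent factor is taken to be $1$.

Both $Z_-Z_+$ and the integral of $|I|$ over $x$ have mean at most $1$ under the draws and $Q'^{\otimes t}$. The variance of the sample mean of $I$ is at most $q^{-1}\sup|I|\int|I|$. By the Cauchy–Schwarz inequality, one replacement costs at most

$$(K^2K'/q)^{1/2}\le e^{-\delta n/2}$$

in expected $L^1$ norm. Hence (5.2) has mean $o(1)$, uniformly in $t\le T$.

With probability $1-o(1)$, all draws from $Q$ have norm at most $n$. So some such choice of draws gives a filter $\hat u_\psi/\hat u_1$ with average error $o(1)$. This filter is specified by the points drawn at times $1,\dots,T$, the values of $f,h,\psi$ at them, and the values of $f$ at the points drawn at time $0$. These are $W=O(Tqn)$ numbers in $[-n,n]$.

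Let these numbers vary freely. The filter is a weighted mean of the stored values of $\psi$, whose log-weights can be taken quadratic in the parameters and affine in the measurements. After clipping, it satisfies (5.1) with $e^\lambda=Tn^{O(1)}$. By Lemma 4, $\exp(2nC+mC'+5\delta n)$ realizations suffice. This completes the proof of Theorem 2. ∎

## VI. Conclusion

For bounded targets and systems (1.1)–(1.3), the following holds in the worst case as the signal dimension grows.

1) With a fixed number of sensors of polynomial growth, $e^{nC+o(n)}$ fully interconnected neurons approximate the minimum variance filter for all time, without any smoothness of $f$, $h$ or $\psi$.
2) For such sensors, and among networks with weights at most $\exp(e^{o(n)})$, this architecture has the smallest possible exponents of both neurons and connections. A ring has at least twice the neuron exponent.
3) On moderate horizons, the exponent of the number of training realizations is twice the capacity of the process noise, plus the capacity of the sensors when these are many and of bounded power.

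The results are asymptotic, and the factors $e^{o(n)}$ in our construction are large. They do not conflict with the good performance of rings in the scalar examples of [11], and they do not bound the computation needed to find the least squares weights. The size exponents for many sensors, and for tanh networks with no bound on their weights, remain open.
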